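\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\def\fq{\mathbb{F}_q}
\def\ft{\mathbb{F}_2}
\def\zz{\mathbb{Z}}
\def\kmA{\mathcal{A}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Alt}{Alt}

\title{Orbit Lengths of Periodic Feedback Shift Registers:\\ Exact Formula and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

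\begin{abstract}
This paper determines the orbit length of every state of a linear system over $\fq$ whose coefficients have period $N$. Anantharaman and Sule obtained this length when $N$ is prime, the system is non-singular, a Floquet transform exists and the state avoids an exceptional subspace. All four conditions are removed here by a factorization of Floquet type which always exists over the base field. Given one period of the $n\times n$ system matrices and the prime factors of $q^j-1$ for $j\le n$, a state of prescribed orbit length is found, or shown not to exist, in polynomial time, and all lengths are listed in polynomial time per length. The set of lengths is closed under least common multiples for all systems of period $N$ exactly when $qN$ has at most $q$ distinct prime factors. The non-singular binary Fibonacci register proposed by these authors is then shown to act by permuting $n+1$ bits. Its orbit lengths are at most $Ng(n+1)$, where $g$ is Landau's function, and this is attained by suitable long master registers. When the input is the pair of registers instead of the list of matrices, deciding whether an orbit length is divisible by $3$ is PSPACE-complete, even for a linear master.
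\end{abstract}

Category: cs.SY, math.DS

\section{Introduction}
The designer of a pseudorandom generator needs to know the periods of the sequences it produces. A cheap way of lengthening the period of a linear feedback shift register (LFSR) is to let a second register switch its taps. Once the second register is on a cycle, the first one obeys
\begin{equation}\label{PFSS}
x(k+1)=A(k)x(k),\qquad A(k+N)=A(k),\qquad x(k)\in\fq^n .
\end{equation}
Following Anantharaman and Sule \cite{AS} we call (\ref{PFSS}) a \emph{periodic finite state system} (PFSS) of period $N$, and a \emph{linear finite state system} (LFSS) when $A(k)$ is constant. We do not require $N$ to be the least period. The \emph{orbit length} of $x(0)$ is the least $T\geq1$ such that $x(k+T)=x(k)$ for all large $k$. Three problems are posed in \cite{AS}: to find the orbit length of a given state, to list all orbit lengths, and to find a state with a prescribed orbit length. They are treated there for a restricted class of systems. This paper solves them for every PFSS, and shows how far the solution can be made efficient for shift registers.

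\subsection{Fibonacci type periodic registers}
The device which motivates (\ref{PFSS}) has a \emph{slave} register with $n\geq2$ stages and a \emph{master} shift register with $m\geq n-1$ stages. Their states at time $k$ are $x(k)=(x_k,\dots,x_{k+n-1})$ and $(y_{k+1},\dots,y_{k+m})$. The master runs on its own, and consecutive stages of it serve as the taps of the slave. Over $\ft$ the slave is non-singular only if its first tap is always $1$, which gives
\begin{equation}\label{PFSR}
x_{k+n}=x_k+\sum_{i=1}^{n-1}y_{k+i}\,x_{k+i}.
\end{equation}
When $y$ is periodic we call this the \emph{binary Fibonacci periodic feedback shift register} (PFSR). It is the configuration of \cite[Section 6.1]{AS}, where the master is an LFSR with $m=n-1$ stages.

\subsection{Background}
Cycles of an LFSS are classically described by elementary divisors \cite{Gill}. Algorithms for time invariant systems over finite rings are given in \cite{WXZ,KQPL}.

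For a PFSS let $\Phi=A(N-1)\cdots A(0)$ be the monodromy matrix, and let $\kmA$ be the subspace on which all the $A(k)$ agree. A Floquet transform is an $N$-periodic invertible change of state $\tilde x(k)=P(k)x(k)$ which turns (\ref{PFSS}) into an LFSS with matrix $\tilde A$. For a non-singular system it exists iff $\Phi$ has an $N$-th root \cite[Theorem 4.1]{AS}, and this may fail over every extension field. The main result on orbits, \cite[Theorem 5.2]{AS}, is as follows. Suppose the system is non-singular, $N$ is prime, a Floquet transform exists and $x(0)\notin\kmA$. Then $T=\lcm(\tilde T,N)$, where $\tilde T$ is the period of $\tilde x(0)$ under $\tilde A$. The other two problems are treated under the further condition $\kmA=0$.

Some facts are known without these conditions. If $x(0)$ has period $L$ under $\Phi$, then $\lcm(T,N)=NL$. This relation is familiar for periodic difference equations \cite{AAER}. It also underlies the wreath product analysis of cascaded registers by Bors, Maghsoudi and Wang \cite{BMW}, which describes the cycles of the joint state of the two registers. It does not determine $T$. Further, each solution is an interleaved sequence \cite{Gong} and satisfies a constant recurrence of order $nN$, a viewpoint applied to switched registers in \cite{PF}. The period of one given solution can be extracted from that recurrence. However, the solutions of (\ref{PFSS}) need not form a shift invariant space, so the theory of LFSS does not tell which periods occur among them.

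On the side of hardness, PSPACE-completeness results are known for iterating general reversible circuits \cite{Eppstein} and for evaluating nonlinear recurrences \cite{PV}. In (\ref{PFSR}) with a linear master each register is linear in its own state and nothing flows back to the master. We know of no earlier hardness result for this device.

\subsection{Overview of results}
Section \ref{sec:periodic} separates the periodic solutions of a possibly singular PFSS from the transients. Section \ref{sec:floquet} constructs the factorization and proves the formula for the orbit length of an arbitrary state (Theorem \ref{thm:main}), which contains \cite[Theorem 5.2]{AS}. Section \ref{sec:lengths} characterizes the lengths which occur (Theorem \ref{thm:occur}) and finds when they are closed under least common multiples (Theorem \ref{thm:lcm}). It then gives algorithms for the three problems, taking the $N$ matrices and the factors of the numbers $q^j-1$ as input (Theorem \ref{thm:algo}). Section \ref{sec:PFSR} concerns the register (\ref{PFSR}). There we prove the bound $Ng(n+1)$ (Theorem \ref{thm:landau}) and PSPACE-completeness in terms of the number of stages (Theorem \ref{thm:pspace}). Section \ref{sec:examples} gives examples.

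\section{Periodic solutions of a general PFSS}\label{sec:periodic}
Throughout, $p$ is the characteristic of $\fq$ and $V=\fq^n$. Put $S(0)=I$ and $S(k)=A(k-1)\cdots A(0)$. The solution starting at $v$ is $S(k)v$, and its orbit length is denoted by $T(v)$. We have $\Phi=S(N)$ and
\begin{equation}\label{eq:S}
S(k+jN)=S(k)\Phi^j\qquad(k,j\geq0).
\end{equation}
Recall that the periods of a periodic sequence are the multiples of its least period, and that every eventual period of such a sequence is a period. By Fitting's lemma $V=U\oplus\ker\Phi^n$, where $U=\im\Phi^n$ and $\Phi$ is invertible on $U$.

\begin{proposition}\label{prop:fitting}
Let $x(0)=v+v'$ with $v\in U$ and $v'\in\ker\Phi^n$. The solution from $v$ is periodic and $T(x(0))=T(v)$. The solution from $x(0)$ is periodic from time $k_0$ onwards iff $S(k_0)v'=0$, and this holds for $k_0=nN$.
\end{proposition}
\begin{proof}
As $\Phi$ permutes the finite set $U$, we have $\Phi^jv=v$ for some $j\geq1$. By (\ref{eq:S}), $jN$ is a period of $S(k)v$. The difference $S(k)v'$ of the two solutions vanishes at $k=nN$, and stays zero once it has vanished. It is therefore periodic from $k_0$ onwards iff it vanishes at $k_0$.
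\end{proof}

For $t\geq1$ define
\[
V_t=\{v\in V: S(k+t)v=S(k)v\ \text{for all }k\geq0\}=\{v\in U: T(v)\mid t\}.
\]

\begin{lemma}\label{lem:Vt}
Each $V_t$ is a $\Phi$-invariant subspace, and
\begin{equation}\label{eq:Vt}
V_t=\bigcap_{k=0}^{N-1}\bigcap_{j=0}^{n-1}\ker\big((S(k+t)-S(k))\Phi^j\big).
\end{equation}
Moreover $V_t\cap V_{t'}=V_{\gcd(t,t')}$ and $V_{Nt}=\ker(\Phi^t-I)$.
\end{lemma}
\begin{proof}
By (\ref{eq:S}), $V_t$ is the intersection in (\ref{eq:Vt}) taken over all $j\geq0$, and so it is invariant. The Cayley--Hamilton theorem lets us keep only $j<n$. The rule for intersections follows from the description by $T(v)$. Finally, $v\in V_{Nt}$ means $S(k)(\Phi^t-I)v=0$ for all $k$, which is equivalent to the case $k=0$.
\end{proof}

\section{Floquet factorization and orbit lengths}\label{sec:floquet}
A Floquet transform asks for an $N$-th root of $\Phi$ on the whole state space. To study one solution it is enough to take a root on the subspace which its initial state generates, and only for a certain divisor of $N$. Such a root is always found among the powers of $\Phi$.

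Fix $v\in U$. Let $L$ be the period of $v$ under $\Phi$ and let $C$ be the span of $v,\Phi v,\Phi^2v,\dots$, so that $\Phi^L=I$ on $C$. Write
\[
N=N_0N_1,\qquad N_1=\text{the largest divisor of $N$ coprime to $L$}.
\]
Then $\gcd(N_1,N_0L)=1$. Choose $h\geq1$ with $hN_1\equiv1\pmod L$ and put $R=(\Phi|_C)^h$. This map does not depend on the choice of $h$, and
\[
R^L=I,\qquad R^{N_1}=\Phi|_C .
\]

\begin{definition}
The \textbf{Floquet factor} of $v$ is the sequence of linear maps $Z(k):C\to V$ determined by
\begin{equation}\label{eq:factor}
S(k)|_C=Z(k)\,R^{\lfloor k/N_0\rfloor}.
\end{equation}
\end{definition}

\begin{lemma}
The Floquet factor has period $N$.
\end{lemma}
\begin{proof}
By (\ref{eq:S}), $Z(k+N)=S(k)\Phi R^{-N_1}R^{-\lfloor k/N_0\rfloor}=Z(k)$.
\end{proof}

Let $D$ be the least period of $Z$. It divides $N$ and can be read off from $Z(0),\dots,Z(N-1)$.

\begin{lemma}\label{lem:divides}
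The number $T=T(v)$ satisfies $\lcm(T,N)=NL$ and $N_0L\mid T\mid NL$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:Vt}, $T\mid Nt$ iff $L\mid t$. This is the known relation $\lcm(T,N)=NL$. Hence $NL/T=N/\gcd(T,N)$ is a divisor of $N$ which is coprime to $T/\gcd(T,N)=L$. It therefore divides $N_1$, which means $N_0L\mid T$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any PFSS over $\fq$, singular or not, of any period $N$. Let $x(0)$ be any state and $v$ its component in $U$, with $L,N_0,N_1,D$ as above. Then the orbit length of $x(0)$ is
\begin{equation}\label{eq:main}
T=\lcm(N_0L,\,D)=N_0L\,\gcd(D,N_1).
\end{equation}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:fitting} and Lemma \ref{lem:divides}, $T$ is the least positive multiple $t$ of $N_0L$ with $v\in V_t$. Since $V_t$ is an invariant subspace, $v\in V_t$ iff $C\subseteq V_t$, that is, iff $S(k+t)|_C=S(k)|_C$ for all $k$. When $N_0L\mid t$ we have $R^{t/N_0}=I$, and (\ref{eq:factor}) gives
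\[
S(k+t)|_C-S(k)|_C=\big(Z(k+t)-Z(k)\big)R^{\lfloor k/N_0\rfloor}.
\]
As $R$ is invertible, this vanishes for all $k$ iff $D\mid t$. This proves the first equality. The second follows from $D\mid N_0N_1$ and $\gcd(N_1,N_0L)=1$.
\end{proof}

\begin{corollary}\label{cor:prime}
Let $N$ be prime. If $N\nmid L$ and $A(k)|_C=R$ for all $k$, then $T(v)=L$. In every other case $T(v)=NL$.
\end{corollary}
\begin{proof}
If $N\mid L$ then $N_0=N$. Otherwise $N_0=1$ and $T=LD$ with $D\in\{1,N\}$. Here $D=1$ means $S(k)|_C=R^k$ for all $k$, which is equivalent to $A(k)|_C=R$ for all $k$.
\end{proof}

\begin{remark}
Suppose a non-singular PFSS has a Floquet transform. Then $\tilde A^N=P(0)\Phi P(0)^{-1}$, so $L=\tilde T/\gcd(\tilde T,N)$ and $NL=\lcm(\tilde T,N)$. The first case of Corollary \ref{cor:prime} forces $v\in\kmA$, and we recover \cite[Theorem 5.2]{AS}. For arbitrary $N$ and $v$, the value $\lcm(\tilde T,N)$ has to be divided by exactly $N_1/\gcd(D,N_1)$.
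\end{remark}

The quantity $D$ cannot be eliminated, since the monodromy matrix imposes nothing on $T(v)$ beyond Lemma \ref{lem:divides}.

\begin{proposition}
Let $n\geq2$, $N\geq 1$, $\Phi\in GL_n(\fq)$ and $v\neq0$. For every $d$ with $N_0\mid d\mid N$ there is a non-singular PFSS of period $N$ with monodromy matrix $\Phi$ in which $T(v)=dL$.
\end{proposition}
\begin{proof}
Choose an invertible $G$ with $Gv\neq v$. Let $G(k)=I$ if $d\mid k$ and $G(k)=G$ otherwise. Prescribe $S(k)=G(k)\Phi^{h\lfloor k/N_0\rfloor}$ for $0\le k<N$ and $S(N)=\Phi$, and set $A(k)=S(k+1)S(k)^{-1}$ for $0\le k<N$. Then $Z(k)=G(k)|_C$, so $D=d$ and (\ref{eq:main}) gives $T(v)=dL$.
\end{proof}

\section{Solutions with prescribed orbit length}\label{sec:lengths}
A state in $U$ has orbit length $t$ iff it lies in $V_t$ and outside $V_{t/\ell}$ for every prime $\ell\mid t$. By inclusion--exclusion and Proposition \ref{prop:fitting}, the number of states in $V$ with orbit length $t$ is
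\[
q^{\,n-\dim U}\sum_{e\mid t}\mu(e)\,q^{\dim V_{t/e}},
\]
where $\mu$ is the M\"obius function. Sums of this kind are standard, and they give an efficient test when $t$ is fixed (see \cite{DB} for affine Boolean networks). In general the number of non-zero terms is exponential in the number of prime factors of $t$. The next theorem shows that only the primes dividing $pN$ interact, and that the others can be tested one at a time.

\begin{theorem}\label{thm:occur}
Consider any PFSS of period $N$ over $\fq$. Let $\Pi$ be a set of primes dividing $t$, and let $t_0$ be the product of those primes in $\Pi$ which divide $pN$. There is a $v\in V_t$ lying in no $V_{t/\ell}$, $\ell\in\Pi$, iff
\begin{enumerate}
\item[(i)] $V_{t/\ell}\neq V_t$ for every $\ell\in\Pi$ with $\ell\nmid pN$, and
\item[(ii)] $\sum_{e\mid t_0}\mu(e)\,q^{\dim V_{t/e}}>0$.
\end{enumerate}
The sum has at most $2N$ terms. When $\Pi$ consists of all primes dividing $t$, these conditions hold iff $t$ is an orbit length.
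\end{theorem}
\begin{proof}
By Lemma \ref{lem:Vt} the sum counts the points of $V_t$ lying in no $V_{t/\ell}$ with $\ell\mid t_0$. Both conditions are thus necessary. The bound on the number of terms holds because $pN$ has at most $1+\log_2N$ distinct prime factors.

For sufficiency start with a point $v$ counted in (ii), and take the remaining primes $\ell\in\Pi$ in turn. If $v\notin V_{t/\ell}$ we leave $v$ alone. Suppose $v\in V_{t/\ell}$ and put $\Psi=\Phi^{t/\ell}$. Since $V_t\subseteq V_{Nt}$, we have $\Psi^\ell=I$ on $V_t$. Since $\ell\nmid N$,
\[
V_{t/\ell}=V_t\cap V_{Nt/\ell}=V_t\cap\ker(\Psi-I).
\]
By (i) there is a $b\in V_t\setminus V_{t/\ell}$, and $w=(\Psi-I)b$ is then a non-zero vector of $V_t$. Since $\ell\neq p$ we can form
\[
E=\ell^{-1}(I+\Psi+\dots+\Psi^{\ell-1}).
\]
This map fixes every point of $V_{t/\ell}$, while $Ew=\ell^{-1}(\Psi^\ell-I)b=0$. Thus $E(v+w)=v\neq v+w$, and so $v+w\notin V_{t/\ell}$. Also $E$ is a polynomial in $\Phi$, so any invariant subspace containing $v+w$ contains $v$. Hence $v+w$ avoids every $V_{t/\ell'}$ which $v$ avoids. We replace $v$ by $v+w$ and continue. The final vector has the required property.
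\end{proof}

\subsection{Least common multiples of orbit lengths}
For an LFSS the least common multiple of two orbit lengths is again an orbit length, so a single state realizes the period of the whole system. For a PFSS this property has an exact threshold.

\begin{theorem}\label{thm:lcm}
If $qN$ has at most $q$ distinct prime factors, the set of orbit lengths of every PFSS of period $N$ over $\fq$ is closed under least common multiples. If $qN$ has more than $q$ distinct prime factors, this fails for some non-singular PFSS of period $N$ on $\fq^3$.
\end{theorem}
\begin{proof}
Assume the first condition, and let $t=\lcm(T(u),T(v))$ with $u,v\in U$. For each prime $\ell\mid t$ one of $u,v$ is outside $V_{t/\ell}$, so $V_{t/\ell}$ is a proper subspace of $V_t$. This gives (i) of Theorem \ref{thm:occur}. Condition (ii) is trivial if $t_0=1$. Otherwise it concerns at most $q$ proper subspaces, whose union has at most $1+q(|V_t|/q-1)<|V_t|$ points. So $t$ is an orbit length.

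Now let $\ell_0,\dots,\ell_q$ be distinct primes dividing $qN$. If $\ell_i\mid N$, let $f_i(k)$ be $0$ for $\ell_i\mid k$ and $1$ otherwise. If $\ell_i\nmid N$, then $\ell_i=p$ and we let $f_i(k)=k\in\fq$. In both cases $f_i$ has least period $\ell_i$ and $f_i(k+1)-f_i(k)$ has period $N$. Let $\lambda_0,\dots,\lambda_q$ be linear forms on $\fq^2$ whose kernels are its $q+1$ lines through the origin. On $\fq^2\times\fq$ consider the non-singular PFSS
\[
\xi(k+1)=\xi(k),\qquad \eta(k+1)=\eta(k)+\sum_i\big(f_i(k+1)-f_i(k)\big)\lambda_i(\xi(k)).
\]
Here $\xi$ is constant and $\eta(k)=\eta(0)+\sum_if_i(k)\lambda_i(\xi)$. If $t$ is a period of $\eta$, then $t\prod_{j\neq i}\ell_j$ is a period of the $i$-th term. Hence the orbit length is the product of those $\ell_i$ for which $\lambda_i(\xi)\neq0$. A non-zero $\xi$ lies in exactly one kernel. The orbit lengths are therefore $1$ and the numbers $\prod_{j\neq i}\ell_j$, and $\ell_0\cdots\ell_q$ is missing.
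\end{proof}

\subsection{Algorithms}
As is usual in computing orders of matrices, already for an LFSS, we take the factorizations of the numbers $q^j-1$ as known. The field is given by $p$ and an irreducible polynomial.

\begin{theorem}\label{thm:algo}
Given $A(0),\dots,A(N-1)$ and the prime factorizations of $q^j-1$ for $1\le j\le n$, there are deterministic algorithms which
\begin{enumerate}
\item[(a)] compute the orbit length of a given state, in time polynomial in $n$, $N$ and $\log q$;
\item[(b)] find a state of given orbit length $t$ or report that none exists, in time polynomial in $n$, $N$, $\log q$ and $\log t$;
\item[(c)] list all orbit lengths, in time polynomial in $n$, $N$ and $\log q$ per length.
\end{enumerate}
\end{theorem}
\begin{proof}
By the Jordan form, the order of $\Phi|_U$ divides
\[
\Lambda=p^{\lceil\log_pn\rceil}\lcm(q-1,\dots,q^n-1).
\]
This number has $O(n^2\log q)$ digits and a known factorization, and $N$ can be factored by trial division. Every orbit length divides $N\Lambda$. Powers of $\Phi$ are computed by repeated squaring, so (\ref{eq:S}) and (\ref{eq:Vt}) give a basis of any $V_t$ with $t\mid N\Lambda$ in polynomial time.

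Part (a) is Algorithm \ref{algo1}, which evaluates (\ref{eq:main}).

Part (b) is Algorithm \ref{algo2}, which follows the proof of Theorem \ref{thm:occur}. Only line 2 needs explanation. Let $r$ be the number of primes dividing $t_0$, and call a point of $V_t$ good if it avoids the corresponding $r$ subspaces. The good points in any affine subspace of $V_t$ can be counted by inclusion--exclusion from $2^r\le2N$ linear systems. Choose a basis of $V_t$ and fix the coordinates one after another, keeping this count positive. For each coordinate it suffices to try any $\min(q,r+1)$ distinct values. Indeed, the line through a good point in the direction of that coordinate meets each of the $r$ subspaces at most once.

For (c), let $\ell_1,\ell_2,\dots$ be the primes dividing $N\Lambda$. Suppose exponents $\alpha_1,\dots,\alpha_i$, not exceeding those in $N\Lambda$, are proposed for the first $i$ of them. Let $t$ be obtained from $N\Lambda$ by substituting these exponents, and let $\Pi=\{\ell_j:j\le i,\ \alpha_j>0\}$. Theorem \ref{thm:occur} decides in polynomial time whether some orbit length has exactly the proposed exponents at $\ell_1,\dots,\ell_i$. A depth first search using this test never enters a branch without an orbit length. Its depth and branching are at most $1+\log_2(N\Lambda)$.
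\end{proof}

\begin{algorithm}[ht]
\caption{Orbit length of a state $x(0)$}\label{algo1}
\begin{algorithmic}[1]
\State Compute $\Phi$ and the component $v$ of $x(0)$ in $U$. Set $L=\Lambda$.
\State While $\Phi^{L/\ell}v=v$ for some prime $\ell\mid L$, replace $L$ by $L/\ell$.
\State Compute $C$, $N_0$, $R$, the maps $Z(0),\dots,Z(N-1)$ and the least period $D$ of $Z$.
\State Return $\lcm(N_0L,D)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{A state of orbit length $t$}\label{algo2}
\begin{algorithmic}[1]
\State Return ``none'' if $t\nmid N\Lambda$, or if (i) or (ii) fails for the set of all primes dividing $t$.
\State Find $v\in V_t$ outside $V_{t/\ell}$ for all primes $\ell\mid t_0$.
\For{each prime $\ell\mid t$ with $\ell\nmid pN$}
\State If $v\in V_{t/\ell}$, take a basis vector $b$ of $V_t$ outside $V_{t/\ell}$ and add $(\Phi^{t/\ell}-I)b$ to $v$.
\EndFor
\State Return $v$.
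\end{algorithmic}
\end{algorithm}

\section{Orbits of the binary Fibonacci PFSR}\label{sec:PFSR}
We turn to the register (\ref{PFSR}). Let $y$ have period $N$ and put $y_0=y_N$. For a general PFSS on $\ft^n$ the factor $L$ can be as large as $2^n-1$. For this register it is far smaller.

\subsection{An equivalent permutation system}
Consider a circulating register of $n$ cells together with one extra cell, with configuration
\[
c(k)=(a_k,\dots,a_{k+n-1};s_k)\in\ft^{n+1}.
\]
The bit leaving the register is exchanged with the extra cell whenever the master emits a $1$:
\begin{equation}\label{eq:swap}
(a_{k+n},s_{k+1})=\begin{cases}(a_k,s_k)&\text{if }y_k=0,\\ (s_k,a_k)&\text{if }y_k=1.\end{cases}
\end{equation}
Every step permutes the $n+1$ coordinates. Thus $c(N)=\pi c(0)$ for a coordinate permutation $\pi$ depending only on $y$ and $N$. Let $\one$ be the all-one vector.

\begin{lemma}\label{lem:swap}
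The sequence $x_k=a_k+s_k$ satisfies (\ref{PFSR}). The linear map $H:c(0)\mapsto(x_0,\dots,x_{n-1})$ is onto, has kernel $\{0,\one\}$, and satisfies $\Phi H=H\pi$.
\end{lemma}
\begin{proof}
Rule (\ref{eq:swap}) says that $a_{k+n}=a_k+y_kx_k$ and $s_{k+1}=s_k+y_kx_k$. Hence
\[
x_{k+n}=(a_k+y_kx_k)+\Big(s_k+\sum_{i=0}^{n-1}y_{k+i}x_{k+i}\Big)=x_k+\sum_{i=1}^{n-1}y_{k+i}x_{k+i}.
\]
If $x_0=\dots=x_{n-1}=0$, then $a_i=s_i=s_0$ for $i<n$, so $c(0)\in\{0,\one\}$. Clearly $H\one=0$. Counting dimensions shows that $H$ is onto. Since $y$ has period $N$, the same map $H$ sends $c(N)$ to $x(N)$.
\end{proof}

Landau's function $g(n)$ is the largest order of a permutation of $n$ points. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ \cite{Landau}.

\begin{theorem}\label{thm:landau}
Let $n\geq2$ and let $y$ be any binary sequence of period $N$. Every orbit length $T$ of (\ref{PFSR}) divides $N\ord\pi$. In particular
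\[
T\le N\,g(n+1)=N\,e^{(1+o(1))\sqrt{n\ln n}}.
\]
If the number of master stages is unrestricted, then for each $n\geq 2$ equality is attained with master sequences of infinitely many least periods $N$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:swap} gives $L\mid\ord\pi$, and $T\mid NL$ by Lemma \ref{lem:divides}.

For equality, regard $a_k$ as stored in a fixed cell numbered $k\bmod n$, and call the extra cell $\infty$. Step $k$ applies the transposition $(\infty,\ k\bmod n)$ if $y_k=1$ and does nothing otherwise. So $\pi$ is the product of these transpositions followed by a renumbering which depends only on $N$ and $n$. Every permutation of the $n+1$ cells is a product of at most $3n$ transpositions $(\infty,i)$, and any one of them can be carried out in a window of $n$ steps. Hence for $N\geq3n^2$ every $\pi$ arises from some $y$.

Choose $\pi$ of order $g(n+1)\geq3$, and let $c(0)$ have exactly one $1$ on each cycle of $\pi$, fixed points included. Then $\pi^jc(0)=c(0)$ iff $\ord\pi\mid j$. The equality $\pi^jc(0)=c(0)+\one$ would force all cycles to have length $2$, which is impossible. So $Hc(0)$ has $L=g(n+1)$. Take for $N\geq3n^2$ any power of a prime dividing $g(n+1)$. Then $N_0=N$, and Theorem \ref{thm:main} gives $T=Ng(n+1)$. The upper bound shows that $y$ has no smaller period. It is generated by a circulating register with $N$ stages.
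\end{proof}

\begin{remark}
The number $N\ord\pi$ is also a period of the joint state of master and slave. With $n-1$ master stages we can take $N\le2^{n-1}$. The device then has $2^{2n-1}$ states, but whatever the master feedback, its cycles have length at most $2^{n+o(n)}$.
\end{remark}

\subsection{Complexity in terms of the number of stages}
The algorithms of Theorem \ref{thm:algo} are polynomial in $N$, which can be exponential in the size of the master. When the master is linear, one might hope to jump through its cycle as one does for a single LFSR. We show that this is impossible unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{problem}\label{prob}
Given the feedback polynomial and initial state of a non-singular binary LFSR with $m\geq n-1$ stages as master, and an initial state of the slave (\ref{PFSR}), decide whether the orbit length of that state is divisible by $3$.
\end{problem}

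We reduce from the problem of deciding the truth of
\begin{equation}\label{QBF}
\exists b_1\forall b_2\cdots\exists b_{\nu-1}\forall b_\nu\ \varphi(b_1,\dots,b_\nu),
\end{equation}
with $\varphi$ in conjunctive normal form, which is PSPACE-complete \cite{SM}. The next two lemmas combine three known ideas. These are Barrington's simulation of gates by commutators \cite{Barrington}, its use on exponentially long products by Cai and Furst \cite{CF}, and Chinese remaindering in logarithmic depth \cite{BCH}. We prove them in the form needed to place the product inside the two registers.

Permutations of $\{0,\dots,4\}$ are composed from left to right. Let $\gamma=(0\ 1\ 2)$, let $\tau_j$ exchange $j-1$ and $j$ for $1\le j\le4$, and let $\tau_0$ be the identity. A condition in square brackets stands for $1$ if it holds and $0$ otherwise.

\begin{lemma}\label{lem:nand}
There are $\delta_0,\dots,\delta_4$ in the alternating group $\Alt(5)$ such that
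\begin{equation}\label{eq:nand}
\delta_0\gamma^a\delta_1\gamma^b\delta_2\gamma^a\delta_3\gamma^b\delta_4=\gamma^{1-ab}\qquad(a,b\in\{0,1\}).
\end{equation}
\end{lemma}
\begin{proof}
Two $3$-cycles with exactly one common point have a $3$-cycle as commutator, and all $3$-cycles are conjugate in $\Alt(5)$. So there are $3$-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$. Then $\alpha^a\beta^b\alpha^{-a}\beta^{-b}\gamma=\gamma^{1-ab}$. Now write each of $\alpha^{\pm1},\beta^{\pm1}$ as a conjugate of $\gamma$.
\end{proof}

Given primes $\ell_1,\dots,\ell_r$, a \emph{residue test} is a function $t\mapsto[t\bmod\ell_i\in B]$, specified by one index $i$ and a subset $B$ of $\zz/\ell_i\zz$. The constants $0$ and $1$ are residue tests.

\begin{lemma}\label{lem:program}
From (\ref{QBF}) one can compute in polynomial time distinct primes $\ell_1,\dots,\ell_r\geq5$, a number $K$ coprime to $6$, indices $j_0,\dots,j_{K-1}\in\{1,\dots,4\}$ and residue tests $\varepsilon_0,\dots,\varepsilon_{K-1}$ with the following property. The values of $K$ and of the $\ell_i$ are polynomially bounded, and for $\Omega=\ell_1\cdots\ell_r$ the ordered product
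\begin{equation}\label{eq:Gamma}
\Gamma=\prod_{t=0}^{\Omega-1}\ \prod_{\kappa=0}^{K-1}\tau_{j_\kappa}^{\,\varepsilon_\kappa(t)}
\end{equation}
equals $\gamma$ if (\ref{QBF}) is true and the identity if it is false.
\end{lemma}
\begin{proof}
All circuits below have fan-in two and are constructible in polynomial time. We call one shallow if its depth is logarithmic in the size of (\ref{QBF}).

\textbf{Step 1:} \emph{A long word.} Put $F_\nu=\varphi$ and $F_j(b)=1-F_{j+1}(b,0)F_{j+1}(b,1)$ for $b\in\{0,1\}^j$, $j<\nu$. Two consecutive levels evaluate a pair $\exists\forall$, so $F_0$ is the truth value of (\ref{QBF}). Define words $W_j(b)$ of length $16^{\nu-j}$ over $\Alt(5)$. The word $W_\nu(b)$ is the single letter $\gamma^{\varphi(b)}$. For $j<\nu$, the word $W_j(b)$ consists of sixteen blocks of equal length, numbered $0,\dots,15$:
\begin{itemize}
\item blocks $1$ and $5$ are $W_{j+1}(b,0)$, and blocks $3$ and $7$ are $W_{j+1}(b,1)$;
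\item block $2i$, for $0\le i\le4$, is $\delta_i$ followed by identities;
\item the remaining blocks consist of identities.
\end{itemize}
By (\ref{eq:nand}) and induction, the product of the letters of $W_j(b)$ is $\gamma^{F_j(b)}$.

Let $\theta(t)$ be the letter in position $t$ of $W_0$, counted from $0$, and let $\theta(t)$ be the identity for $t\geq16^\nu$. For $t<16^\nu$ read the $\nu$ hexadecimal digits of $t$ from the left. If all lie in $\{1,3,5,7\}$, then $\theta(t)=\gamma^{\varphi(b)}$, where $b_j=1$ iff the $j$-th digit is $3$ or $7$. If the first digit outside this set is $2i\le8$ and only zeros follow it, then $\theta(t)=\delta_i$. Otherwise $\theta(t)$ is the identity. Hence for each $\rho\in\Alt(5)$ a shallow circuit computes $[\theta(t)=\rho]$ from the binary digits of $t$.

\textbf{Step 2:} \emph{Digits from residues.} Take $r=2\nu$ and the first $r$ primes exceeding $3$, so that $\Omega>16^\nu$. Choose $e_i$ congruent to $1$ modulo $\ell_i$ and to $0$ modulo the other primes. For $0\le t<\Omega$ the number $t_i=e_it\bmod\Omega$ depends only on $t\bmod\ell_i$. Each of its binary digits is thus a residue test, whose table can be computed in polynomial time. Moreover $t=\sum_it_i-j\Omega$ for exactly one $j\in\{0,\dots,r-1\}$. Add the $t_i$ by a tree of carry-save adders and one carry look-ahead adder, subtract all the constants $j\Omega$ in parallel, and select the difference lying in $[0,\Omega)$. This is a shallow circuit for the digits of $t$. Together with Step 1, it shows that $[\theta(t)=\rho]$ is computed for $0\le t<\Omega$ by a shallow circuit of NAND gates whose inputs are residue tests.

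\textbf{Step 3:} \emph{A short word for each letter.} Apply (\ref{eq:nand}) recursively to the gates of this circuit. If its depth is $d$, we obtain $\gamma^{[\theta(t)=\rho]}$ as a product of $O(4^d)$ factors, which is polynomially many. Each factor is a constant or has the form $\gamma^{\varepsilon(t)}$ with $\varepsilon$ a residue test. Since $\rho$ is a product of conjugates of $\gamma$, the same holds for $\rho^{[\theta(t)=\rho]}$, and hence for
\[
\theta(t)=\prod_{\rho\in\Alt(5)}\rho^{[\theta(t)=\rho]}.
\]
Expand $\gamma$ and the constants in the generators $\tau_1,\dots,\tau_4$. Append factors with exponent $0$ until the number $K$ of factors is coprime to $6$. The inner product in (\ref{eq:Gamma}) is now $\theta(t)$, and so $\Gamma=\gamma^{F_0}$.
\end{proof}

The next lemma shows that an isolated zero of the master sequence carries out one of the $\tau_j$.

\begin{lemma}\label{lem:blocks}
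Let $n+1=5M$, and suppose there are $j(z)\in\{0,\dots,4\}$, $z\geq0$, such that for $0\le i\le4$ we have $y_{5z+i}=0$ iff $i=j(z)\neq0$. Put $a^{(z)}=(a_{5z},\dots,a_{5z+4})$. Under (\ref{eq:swap}), $a^{(z+M)}$ is $a^{(z)}$ with its entries permuted by $\tau_{j(z)}$. Moreover $c(5z)=(a^{(z)},\dots,a^{(z+M-1)})$.
\end{lemma}
\begin{proof}
Since $y_{5z}=1$, we have $s_{5z}=a_{5z+n}$, which is the last assertion, and also $s_{5z+1}=a_{5z}$. Steps $5z+1,\dots,5z+5$ write the five entries of $a^{(z+M)}$ in order. If $j(z)=0$, each of these steps writes the bit $a_{k-1}$ stored at the step before, so $a^{(z)}$ is copied. If $j=j(z)\neq0$, step $5z+j$ writes $a_{5z+j}$ while $a_{5z+j-1}$ stays in the extra cell. The next step has master bit $1$, also when $j=4$, and writes $a_{5z+j-1}$. The other entries are copied as before.
\end{proof}

\begin{theorem}\label{thm:pspace}
Problem \ref{prob} is PSPACE-complete under polynomial time many-one reductions. It remains so under either one of the restrictions $m=n-1$ and $n=4$.
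\end{theorem}
\begin{proof}
The joint state evolves by a permutation of $\ft^{m+n}$, so $x(k)$ has a period at most $2^{m+n}$. A number $t$ is therefore a period iff $x(k+t)=x(k)$ for all $k<2^{m+n}$. Testing $t=1,2,\dots$ with two copies of the device finds the orbit length in polynomial space.

For hardness take the data of Lemma \ref{lem:program}. Let $Q=K\Omega$, which is coprime to $6$, and define
\[
w(Kt+\kappa)=j_\kappa\,\varepsilon_\kappa(t)\in\{0,\dots,4\}\qquad(t\geq0,\ 0\le\kappa<K).
\]
Then $w$ has period $Q$ and $\tau_{w(0)}\cdots\tau_{w(Q-1)}=\Gamma$. Let $M$ be a power of $2$, to be fixed below, and choose $1\le M'<Q$ with $MM'\equiv1\pmod Q$. Put $n=5M-1$, and let $y$ be the sequence of Lemma \ref{lem:blocks} with $j(z)=w(M'z)$. It has period $N=5MQ$, and $3\nmid N$.

\emph{The master.} The sequence $1+y$ is the sum over $\kappa$ of the indicator sequences of the sets
\[
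\{5z+j_\kappa:\ M'z\equiv\kappa\!\!\pmod K,\ \ \varepsilon_\kappa(\lfloor M'z/K\rfloor)=1\}.
\]
If $\varepsilon_\kappa$ tests the prime $\ell_i$, the condition on $z$ depends only on $z\bmod K\ell_i$, so this indicator has period $5K\ell_i$. Hence $y$ satisfies the linear recurrence with characteristic polynomial
\[
\chi(X)=\prod_{i=1}^r(X^{5K\ell_i}+1).
\]
Its degree $\Delta=5K\sum_i\ell_i$ is polynomially bounded and does not depend on $M$. For the restriction $n=4$, take $M=1$ and the master with polynomial $\chi$. For the restriction $m=n-1$, take the least power of two $M$ with $5M-2\geq\Delta$ and the master with polynomial $(X+1)^{n-1-\Delta}\chi(X)$. Both polynomials have constant term $1$, so the master is non-singular. Its initial state $y_1,\dots,y_m$ is computable in polynomial time.

\emph{The slave.} Let $c(0)$ have $a_0=1$ and all other entries $0$, and start the slave at $v=Hc(0)$, which is found by running $n$ steps of (\ref{eq:swap}). By Lemma \ref{lem:blocks}, $a^{(z)}=0$ unless $M\mid z$. Also $a^{(M(i+1))}$ arises from $a^{(Mi)}$ by $\tau_{w(M'Mi)}=\tau_{w(i)}$. Thus $c(iN)$ has a single $1$, in the position to which $\Gamma^i$ sends $0$. Distinct unit vectors have distinct images under $H$, because $n+1>2$. By Lemma \ref{lem:swap} the period $L$ of $v$ under $\Phi$ is $3$ if (\ref{QBF}) is true and $1$ if it is false. Since $L\mid T(v)\mid NL$ and $3\nmid N$, we conclude that $3\mid T(v)$ iff (\ref{QBF}) is true.
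\end{proof}

\begin{remark}
The reduction can also output the period $N$ of the master with its factorization, and for $n=4$ the factorizations used in Theorem \ref{thm:algo} are trivial. The difficulty thus comes from forming $\Phi$, and not from integer factoring or matrix roots. As $3\nmid N$, the theorem holds equally for the cycle length of the joint state.
\end{remark}

\section{Numerical Examples}\label{sec:examples}
\subsection{A system without Floquet transform}
The following system over $\ft$ with $N=2$ is shown in \cite{AS} to have no Floquet transform over any extension:
\[
A(0)=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad A(1)=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad\Phi=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
The states $[0,1]^T$ and $[1,1]^T$ have $L=2$ and $N_0=2$, so $T=4$. The state $v=[1,0]^T$ has $L=1$ and $R=I$. Since $A(0)v\neq v$, we get $D=2$ and $T=2$.

\subsection{A system with composite period}
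Take $q=2$ and $N=15$, the smallest binary case in which Theorem \ref{thm:lcm} provides a counterexample. The solutions are
\[
\eta(k)=\eta(0)+k\,\xi_1+[3\nmid k]\,\xi_2+[5\nmid k]\,(\xi_1+\xi_2).
\]
For $\xi=(1,1),(1,0),(0,1)$ we have $N_0=1$ and $(L,D)=(2,3),(2,5),(1,15)$, giving lengths $6$, $10$ and $15$. For $t=30$ the sum in Theorem \ref{thm:occur} is $8-3\cdot4+3\cdot2-2=0$, so no state has length $30$.

\subsection{Fibonacci type PFSR over $\ft$}
The register of \cite[Section 6.1]{AS} has $n=N=3$ and $(y_0,y_1,y_2)=(0,1,1)$. Here $\pi$ is the product of $(\infty,1)$ and $(\infty,2)$, a $3$-cycle fixing cell $0$. The only non-zero state with $L=1$ is $[1,0,0]^T$. It lies in $\kmA$, so \cite[Theorem 5.2]{AS} does not apply to it, while Corollary \ref{cor:prime} gives $T=3$. The other six non-zero states have $L=3$ and $T=9$. These values agree with those reported in \cite{AS}. For a slave with $31$ stages, Theorem \ref{thm:landau} limits the gain over the master period to $g(32)=5460$, whereas a general PFSS of that dimension allows $2^{31}-1$.

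\section{Conclusion}
The orbit length of any state of a PFSS is $\lcm(N_0L,D)$, and all three quantities are obtained over the base field. Which lengths occur is decided by one inclusion--exclusion over the primes dividing $pN$ and a rank test for each other prime. This solves the three orbit problems of \cite{AS} efficiently when one period of the matrices and the factors of the numbers $q^j-1$ are given. The non-singular binary Fibonacci PFSR multiplies the master period by at most Landau's function of $n+1$. Even so, its orbit lengths cannot be computed in time polynomial in the number of stages unless $\mathrm{P}=\mathrm{PSPACE}$. Our reduction uses masters with reducible feedback polynomials, and the complexity for primitive masters is left open.

\end{document}
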